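# Empirical Depth Processes on the Whole Space: Uniform Convergence after a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection and halfspace depth processes need not converge weakly in the uniform norm over $\mathbb R^d$. We construct nonrandom diffeomorphisms of $\mathbb R^d$ after which they do, provided that certain sets of optimal directions vary lower semicontinuously. The diffeomorphisms depend on the distribution and can be taken as close to the identity as desired. For projection depth we assume continuity of the location and scale and a uniform limit theorem for their estimators. For halfspace depth we assume jointly continuous, uniformly Lipschitz marginal densities. For the median–MAD and Tukey depths of positive Schwartz densities, the semicontinuity condition is also necessary for this convergence, and it holds generically.

**Key Words:** Projection depth, halfspace depth, weak convergence, proximal map.

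**AMS subject classification:** Primary 62E20; Secondary 60F17, 62G20, 62G35.

## 1 Introduction

Depth functions rank the points of $\mathbb R^d$ by their centrality, and they underlie many robust multivariate procedures. Two of the most used are the halfspace depth $HD$ (Tukey, 1975) and the projection depth $PD$ (see Zuo, 2003). The large sample theory of these procedures rests on the processes

$$\{G_n(x):=n^{1/2}(PD(x,F_n)-PD(x,F)):x\in\mathbb R^d\}\tag{1.1}$$

and

$$\{H_n(x):=n^{1/2}(HD(x,F_n)-HD(x,F)):x\in\mathbb R^d\},\tag{1.2}$$

where $F_n$ is the empirical distribution of an i.i.d. sample from $F$.

Both depths are defined by optimizing over directions. Points with several optimal directions prevent weak convergence over the whole space. Massé (2004) and Arcones, Cui and Zuo (2006) therefore proved convergence over subsets. In the latter paper, the optimal directions must be uniformly well separated on the subset (Theorem 3.3). This is verified when there are only finitely many points of nonuniqueness and a ball around each is deleted (Corollary 3.1). Zuo et al. (2004) and Zuo and Cui (2005) use expansions over subsets whose probability tends to one.

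The same difficulty is known for general optimal value functions. Pointwise limits are in Shapiro (1991) and Cárcamo et al. (2020). Firpo et al. (2023) obtain limit laws for supremum and $L^p$ norms without convergence of the process. Chen et al. (2026) obtain a functional limit theorem when the set of optimizers is lower semicontinuous in $x$, which never holds over $\mathbb R^d$ for projection depth. For other processes with discontinuous limits, Bücher et al. (2014) weaken the metric.

Here we keep the uniform norm and delete nothing. Near a point of nonuniqueness the process changes over distances of order $n^{-1/2}$. We construct diffeomorphisms $\tau_n$ that magnify all these regions at once, and we study $G_n\circ\tau_n$ and $H_n\circ\tau_n$.

Section 2 gives the construction and a limit theorem for general suprema. The finite dimensional distributions always converge under its hypotheses. Uniform convergence is governed by a semicontinuity property, which we call regularity.

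Section 3 treats (1.1), under conditions (C1)' and (C4)' of Arcones et al. (2006). If every point is regular, then $G_n\circ\tau_n$ converges weakly over all of $\mathbb R^d$ to an explicit continuous process. This covers every case of their Corollary 3.1 and implies its conclusion. It also covers much more. We show that the hypothesis of that corollary forces $F$ to have a center with respect to the location functional. In contrast, for the median and the median absolute deviation (MAD), regularity holds for a generic positive Schwartz density, which has no such center when $d\ge2$.

Section 4 gives the corresponding results for (1.2) and its generalizations, when the marginal densities are jointly continuous and uniformly Lipschitz.

Several ingredients are borrowed. Comparing functions through parametrizations of their graphs goes back to the $M_1$ topology of Skorokhod (1956); see also Whitt (2002). The limit of $\tau_n$ is the parametrization of Minty (1962) and Moreau (1965). Smoothing a maximum by a random perturbation, and inverting its gradient, is familiar from discrete choice theory (see Hofbauer and Sandholm, 2002). Functions that are affine on a face of a convex body and infinite elsewhere also occur as limits in Walsh (2007). Regularity is modeled on the semicontinuity of faces studied by Klee and Martin (1971) and Papadopoulou (1977), and Lemma A.1 is a result of their type.

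## 2 Convergence of reparametrized suprema of stochastic processes

Weak convergence in the space $l_\infty(K)$ of bounded functions on $K$ is understood as in van der Vaart and Wellner (1996), with outer probabilities where needed.

Let $(T,\rho)$ be a compact metric space. Throughout this section, $Y:\mathbb R^d\times T\to\mathbb R$ and $p:\mathbb R^d\times T\to\mathbb R^d$ are continuous, and there are constants $B$ and $\kappa\ge0$ such that

$$\|p(x,u)\|\le B,\qquad |Y(y,u)-Y(x,u)-p(x,u)'(y-x)|\le\frac\kappa2\|y-x\|^2.\tag{2.1}$$

Put

$$L(x)=\max_{u\in T}Y(x,u),\qquad \Delta(x,u)=L(x)-Y(x,u),\qquad u(x)=\{u:\Delta(x,u)=0\}.$$

Let $C(x)$ be the convex hull of $\{p(x,u):u\in u(x)\}$. The maps $u(\cdot)$ and $C(\cdot)$ have compact values and closed graphs. For a compact convex set $C$, write $s_C(v)=\max_{c\in C}c'v$.

Fix $\epsilon>0$ with $\epsilon\kappa<1$, and let $N$ be a standard normal vector in $\mathbb R^d$. For $\lambda\ge0$, put $L_\lambda(y)=E[L(y+\lambda N)]$ and

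$$\tau(z,\lambda)=\operatorname*{argmin}_{y\in\mathbb R^d}\Big\{L_\lambda(y)+\frac{\|y-z\|^2}{2\epsilon}\Big\}.\tag{2.2}$$

Our change of variables is $\tau_n(z)=\tau(z,n^{-1/2})$. We also write $\tau_\infty(z)=\tau(z,0)$.

**Lemma 2.1.** *The minimizer in (2.2) is unique, and $\|\tau(z,\lambda)-z\|\le\epsilon B$. For $\lambda>0$, $\tau(\cdot,\lambda)$ is a $C^\infty$ diffeomorphism of $\mathbb R^d$ with inverse $y\mapsto y+\epsilon\nabla L_\lambda(y)$. As $\lambda\to0$, it converges uniformly to $\tau_\infty$, and*

$$\tau_\infty^{-1}(\{x\})=x+\epsilon C(x).$$

Thus each point $x$ is opened up into a small copy of $C(x)$. Given $z$, let $x=\tau_\infty(z)$ and $q(z)=(z-x)/\epsilon\in C(x)$. There is a unique face $D(z)$ of $C(x)$ having $q(z)$ in its relative interior. It is the smallest face containing $q(z)$, and it may be $C(x)$ itself (Rockafellar, 1970, Section 18). Define

$$A(z)=\{u\in u(x):p(x,u)\in D(z)\}.$$

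The set $A(z)$ is compact, and $D(z)$ is the convex hull of $\{p(x,u):u\in A(z)\}$.

Let $\xi(z)$ be a minimizer of

$$\xi\mapsto E[s_{D(z)}(\xi+N)]-q(z)'\xi.\tag{2.3}$$

A minimizer exists: this function depends only on the projection of $\xi$ onto the span of $D(z)-q(z)$, and by Jensen's inequality it tends to infinity on that span. Put

$$\delta_z(u)=s_{D(z)}(\xi(z))-p(x,u)'\xi(z),\qquad u\in A(z).\tag{2.4}$$

Then $\min_{u\in A(z)}\delta_z(u)=0$. The proof of Lemma A.2 shows that $\delta_z$ does not depend on the choice of $\xi(z)$.

We call $z$ *regular* if $\rho(u,A(z_j))\to0$ whenever $u\in A(z)$ and $z_j\to z$.

**Theorem 2.1.** *Let $\{Y_n(x,u):x\in\mathbb R^d,u\in T\}$ be stochastic processes. Suppose that there is a process $W$ with continuous sample paths such that $n^{1/2}(Y_n-Y)\xrightarrow{w}W$ in $l_\infty(K\times T)$ for each compact $K$. Put*

$$V_n(z)=n^{1/2}\Big(\sup_{u\in T}Y_n(\tau_n(z),u)-L(\tau_n(z))\Big),\qquad V(z)=\max_{u\in A(z)}\big(W(\tau_\infty(z),u)-\delta_z(u)\big).$$

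*Then:*

*(1) The finite dimensional distributions of $V_n$ converge to those of $V$.*

*(2) The sample paths of $V$ are continuous at every regular point, and $V_n\xrightarrow{w}V$ in $l_\infty(K)$ for each compact set $K$ of regular points.*

*(3) Suppose also that, for all $x\in\mathbb R^d$, $u_0\in T$ and $\eta,k>0$,*

$$\Pr\{W(x,u_0)\ge k+W(x,u)\text{ for all }u\text{ with }\rho(u,u_0)\ge\eta\}>0.\tag{2.5}$$

*If $V_n$ converges weakly over a closed ball of positive radius centered at $z$, then $z$ is regular.*

If $u(x)$ is a singleton, then $V(z)=W(x,u(x))$, the usual limit. Suppose next that $u(x)=\{u_1,u_2\}$, with distinct gradients $p_1,p_2$. For $q(z)=tp_1+(1-t)p_2$, $0<t<1$, we get

$$V(z)=\max\{W(x,u_1)+r,\,W(x,u_2)\}-\max\{r,0\},\qquad r=\|p_1-p_2\|\Phi^{-1}(t),$$

where $\Phi$ is the standard normal distribution function. So the jump from $W(x,u_2)$ to $W(x,u_1)$ becomes a continuous transition.

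Regularity can often be checked at the point $x$ alone.

**Proposition 2.1.** *Let $x=\tau_\infty(z)$. Each of the following implies that $z$ is regular:*

*(i) $q(z)$ is an interior point of $C(x)$ in $\mathbb R^d$.*

*(ii) The family $(p(x,u):u\in A(z))$ is affinely independent.*

In the generality of Theorem 2.1, a different choice of maps cannot remove the need for some condition.

**Proposition 2.2.** *There are $Y$ and $Y_n$ satisfying the hypotheses of Theorem 2.1, with $d=2$, that have the following property. If the $\tau_n$ are replaced by any nonrandom homeomorphisms at uniformly bounded distance from the identity, then $V_n$ fails to converge weakly over some ball.*

## 3 Projection depth processes

Let $S$ be the unit sphere of $\mathbb R^d$. Let $F_u$ be the distribution of $u'X$, where $X\sim F$, and let $F_{nu}$ be its empirical version. Let $\mu$ and $\sigma$ be univariate location and scale functionals, so that $\mu(F_{aZ+b})=a\mu(F_Z)+b$ and $\sigma(F_{aZ+b})=|a|\sigma(F_Z)$. Write $\mu_u=\mu(F_u)$, $\sigma_u=\sigma(F_u)$ and

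$$g(x,u,F)=\frac{\mu_u-u'x}{\sigma_u},\qquad O(x,F)=\sup_{u\in S}g(x,u,F),\qquad PD(x,F)=\frac1{1+O(x,F)}.$$

Since $g$ is odd in $u$, we have $O\ge0$. We use two conditions of Arcones et al. (2006), with their labels.

**(C1)'** : $\mu_u$ and $\sigma_u$ are continuous on $S$, and $\sigma_u>0$.

**(C4)'** : $\{n^{1/2}(\mu(F_{nu})-\mu_u,\ \sigma(F_{nv})-\sigma_v):u,v\in S\}$ converges weakly to a process $\{(Z_\mu(u),Z_\sigma(v)):u,v\in S\}$ with continuous sample paths.

We apply Section 2 with $T=S$, $Y(x,u)=g(x,u,F)$, $p(x,u)=-u/\sigma_u$ and $\kappa=0$. Any $\epsilon>0$ is allowed. With $x=\tau_\infty(z)$, define

$$G(z)=-\frac1{(1+O(x,F))^2}\max_{u\in A(z)}\Big(\frac{Z_\mu(u)-O(x,F)Z_\sigma(u)}{\sigma_u}-\delta_z(u)\Big).\tag{3.1}$$

**Theorem 3.1.** *Assume* **(C1)'** *and* **(C4)'**. *The finite dimensional distributions of $G_n\circ\tau_n$ converge to those of $G$, and weak convergence holds over every closed set of regular points. In particular, if every point is regular, then*

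$$\{n^{1/2}(PD(\tau_n(z),F_n)-PD(\tau_n(z),F)):z\in\mathbb R^d\}\xrightarrow{w}\{G(z):z\in\mathbb R^d\}\tag{3.2}$$

*in $l_\infty(\mathbb R^d)$, and the sample paths of $G$ are continuous and vanish at infinity.*

Composition with $\tau_n$ is an isometry of $l_\infty(\mathbb R^d)$. Hence (3.2) says that the original process $G_n$ is approximated in law, uniformly over $\mathbb R^d$, by $x\mapsto G(x+\epsilon\nabla L_{1/\sqrt n}(x))$.

It is essential that semicontinuity is required of $A(z)$ and not of $u(x)$. At a deepest point, $0\in C(x)$, so $u(x)$ has at least two elements. But $u(x)$ is a singleton on the dense set where the convex function $O(\cdot,F)$ is differentiable. So $u(\cdot)$ is never lower semicontinuous on $\mathbb R^d$.

The next proposition describes the distributions to which Corollary 3.1 of Arcones et al. (2006) applies. For a related link between smoothness of halfspace depth and symmetry, see Nagy et al. (2019).

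**Proposition 3.1.** *Assume* **(C1)'**, *and suppose that $u(x)$ is a singleton for all but finitely many $x$. Then there is a $\theta\in\mathbb R^d$ such that $\mu_u=u'\theta$ for all $u\in S$. Moreover, $u(\theta)=S$, and $u(x)$ is a singleton for every $x\ne\theta$.*

**Corollary 3.1.** *Assume* **(C1)'** *and* **(C4)'**. *Every point is regular, and (3.2) holds, in each of the following cases:*

*(i) $u(x)$ is a singleton for all but finitely many $x$.*

*(ii) For each $x$, the points $u/\sigma_u$, $u\in u(x)$, are affinely independent.*

*(iii) $d=2$ and $\sigma$ is the standard deviation.*

**Remark 3.1.** In case (i), $\nabla O(\cdot,F)$ is continuous off $\theta$ and constant on rays from $\theta$. Hence $\tau_n^{-1}(x)\to x+\epsilon\nabla O(x,F)$ uniformly on $\{\|x-\theta\|\ge r\}$, for each $r>0$. Since $G$ has uniformly continuous sample paths, (3.2) gives the weak convergence of $G_n$ itself over this set. This is Corollary 3.1 of Arcones et al. (2006). We do not claim that Theorem 3.1 contains every case of their Theorem 3.3 when irregular points exist.

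For the median and the MAD we use the following condition.

**(F)** : $F$ has a positive density, and the $F_u$ have densities such that $(u,t)\mapsto f_u(t)$ is continuous and positive.

To give a meaning to "generic", let $f_0$ be any positive density in the Schwartz space. Choose smooth, compactly supported functions $\varphi_1,\varphi_2,\dots$ with integral zero whose span is $L^1$-dense among the integrable functions with integral zero. Scale them so that $\sum_j|\varphi_j|\le f_0/2$ and each Schwartz seminorm is summable along the sequence. Put

$$f^{a}=f_0+\sum_{j\ge1}a_j\varphi_j,\qquad a\in(-1,1)^{\mathbb N}.\tag{3.3}$$

Each $f^a$ is a positive Schwartz density and satisfies **(F)**. "Almost every $a$" refers to independent uniform coordinates. A property that holds for almost every $a$, whatever $f_0$, holds in particular on a dense set of positive Schwartz densities.

**Theorem 3.2.** *Let $d\ge2$, and let $\mu$ and $\sigma$ be the median and the MAD.*

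*(1) Under* **(F)**, *$G_n\circ\tau_n$ converges weakly in $l_\infty(\mathbb R^d)$ if and only if every point is regular.*

*(2) For almost every $a$, the distribution with density $f^a$ satisfies (ii) of Corollary 3.1, and hence (3.2). It does not satisfy (i).*

## 4 Generalized Tukey halfspace depth processes

Let $h:\mathbb R\to[0,1]$ be nondecreasing, with $h(t)=0$ for $t<0$, and write $h_{x,u}(y)=h(u'(y-x))$. Following Arcones et al. (2006), put

$$GHD(x,h,F)=\inf_{u\in S}\int h_{x,u}\,dF.$$

The choice $h(t)=I(t\ge0)$ gives $HD(x,F)$. In this section, $H_n$ denotes (1.2) with $GHD$ in place of $HD$. We assume:

**(D)** : The $F_u$ have densities such that $(u,t)\mapsto f_u(t)$ is continuous and, for some $\kappa$, $|f_u(t)-f_u(t')|\le\kappa|t-t'|$ for all $u,t,t'$.

This implies $f_u\le\kappa^{1/2}$. Since $\int h_{x,u}\,dF=\int(1-F_u(u'x+t))\,dh(t)$, the functions

$$Y(x,u)=\frac12-\int h_{x,u}\,dF,\qquad p(x,u)=u\int f_u(u'x+t)\,dh(t)$$

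are continuous and satisfy (2.1). We define $\tau_n$, $A(z)$, $\delta_z$ and regularity from them, with $\epsilon<1/\kappa$.

Let $\mathbb G_n=n^{1/2}(F_n-F)$, and let $\mathbb G$ be the centered Gaussian process on $L^2(F)$ with $E[\mathbb G\psi_1\,\mathbb G\psi_2]=\operatorname{Cov}(\psi_1(X),\psi_2(X))$. With $x=\tau_\infty(z)$, put

$$H(z)=\min_{u\in A(z)}\big(\mathbb Gh_{x,u}+\delta_z(u)\big).$$

**Theorem 4.1.** *Assume* **(D)**. *The finite dimensional distributions of $H_n\circ\tau_n$ converge to those of $H$, and weak convergence holds over every closed set of regular points. If every point is regular, then $H_n\circ\tau_n\xrightarrow{w}H$ in $l_\infty(\mathbb R^d)$, and the sample paths of $H$ are continuous and vanish at infinity.*

**Theorem 4.2.** *Let $d\ge2$ and $h(t)=I(t\ge0)$.*

*(1) Under* **(D)** *and* **(F)**, *$H_n\circ\tau_n$ converges weakly in $l_\infty(\mathbb R^d)$ if and only if every point is regular.*

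*(2) For almost every $a$, the distribution with density (3.3) satisfies these conditions and every point is regular.*

For the Tukey depth of an elliptical distribution satisfying **(D)** and **(F)**, every point is also regular. Indeed, $u(x)$ is a singleton away from the center $\theta$, and $p(\theta,\cdot)$ maps $S$ bijectively onto the boundary of an ellipsoid. So Proposition 2.1 applies.

## Appendix A: Proofs

*Proof of Lemma 2.1.* By (2.1), each $Y(\cdot,u)$ is $B$-Lipschitz and $Y(\cdot,u)+\kappa\|\cdot\|^2/2$ is convex. The same therefore holds for $L$ and $L_\lambda$. So the function minimized in (2.2) is strongly convex with modulus $c=\epsilon^{-1}-\kappa$, and it has a unique minimizer.

For $\lambda>0$, $L_\lambda$ is smooth, and the minimizer is characterized by $z=y+\epsilon\nabla L_\lambda(y)$. The Jacobian of the right side is at least $(1-\epsilon\kappa)I$. Hence $\tau(\cdot,\lambda)$ is a diffeomorphism within $\epsilon B$ of the identity.

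Since $|L_\lambda-L|\le B\lambda d^{1/2}$, adding the strong convexity inequalities at the two minimizers gives

$$c\|\tau(z,\lambda)-\tau(z,0)\|^2\le2B\lambda d^{1/2}.$$

Finally, by the theorem of Danskin (1967),

$$\lim_{t\downarrow0}t^{-1}(L(x+tv)-L(x))=\max_{u\in u(x)}p(x,u)'v=s_{C(x)}(v).\tag{A.1}$$

Thus $x=\tau_\infty(z)$ if and only if $s_{C(x)}(v)\ge v'(z-x)/\epsilon$ for all $v$, that is, if and only if $(z-x)/\epsilon\in C(x)$. □

Let $\Pi(z)$ be the set of probability measures $\pi$ on $A(z)$ whose *mean gradient* $\int p(\tau_\infty(z),u)\,d\pi(u)$ equals $q(z)$. Since $q(z)$ is in the relative interior of $D(z)$, each $u\in A(z)$ is an atom of some member of $\Pi(z)$.

In the next two lemmas we write $x,q,D$ for $\tau_\infty(z),q(z),D(z)$, and $x_n,q_n$ for $\tau_\infty(z_n),q(z_n)$. If $z_n\to z$, then $x_n\to x$ and $q_n\to q$.

**Lemma A.1.** *Let $z$ be regular, $z_n\to z$ and $\pi\in\Pi(z)$. Then there are $\pi_n\in\Pi(z_n)$ converging weakly to $\pi$.*

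*Proof.* We must show that the Prokhorov distance from $\pi$ to $\Pi(z_n)$ tends to zero, so we may pass to subsequences. Let $P$ be the orthogonal projection onto the affine hull of $D$.

First suppose that $P$ is one-to-one on each $D(z_n)$. Approximate $\pi$ by finitely supported measures, and use regularity to move their atoms into $A(z_n)$. This gives probability measures $\pi_n'$ on $A(z_n)$ with $\pi_n'\to\pi$. Their mean gradients $b_n$ tend to $q$.

By regularity, every point of $D$ is a limit of points of the convex sets $P(D(z_n))$. Apply this to the vertices of a simplex in $D$, of the same dimension as $D$, having $q$ in its relative interior. It follows that, for large $n$, $P(D(z_n))$ contains a fixed neighborhood of $q$ in the affine hull of $D$.

Put $t_n=\|q_n-b_n\|^{1/2}+1/n$. The points $Pb_n+t_n^{-1}(Pq_n-Pb_n)$ tend to $q$. For large $n$ they therefore equal $Pr_n$ for some $r_n\in D(z_n)$. Take a probability measure $\pi_n''$ on $A(z_n)$ with mean gradient $r_n$, and let

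$$\pi_n=(1-t_n)\pi_n'+t_n\pi_n''.$$

Its mean gradient lies in $D(z_n)$ and has projection $Pq_n$, so it equals $q_n$. Also $\pi_n\to\pi$.

In the general case, write $q_n=\sum_{j=0}^dc_{nj}r_{nj}$ as a convex combination of extreme points of the compact convex set $\{r\in D(z_n):Pr=Pq_n\}$. Put $z_{nj}=x_n+\epsilon r_{nj}$. Then $\tau_\infty(z_{nj})=x_n$, $q(z_{nj})=r_{nj}$ and $D(z_{nj})\subset D(z_n)$. Moreover, $P$ is one-to-one on $D(z_{nj})$. Otherwise its relative interior point $r_{nj}$ would be the midpoint of a segment in $D(z_n)$ on which $P$ is constant, and it would not be extreme.

Along a subsequence, $c_{nj}\to c_j$ and $r_{nj}\to r_j\in C(x)$, with $q=\sum_jc_jr_j$ and $Pr_j=q$. If $c_j>0$, then $r_j\in D$ because $D$ is a face. Hence $r_j=q$ and $z_{nj}\to z$. For these $j$, the first case gives $\pi_{nj}\in\Pi(z_{nj})$ with $\pi_{nj}\to\pi$. For the other $j$, choose any $\pi_{nj}\in\Pi(z_{nj})$. Then $\sum_jc_{nj}\pi_{nj}$ belongs to $\Pi(z_n)$ and tends to $\pi$. □

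For a locally bounded function $w$ on $\mathbb R^d\times T$ and $\lambda>0$, put

$$\Psi_\lambda w(z)=\sup_{u\in T}\big(w(\tau(z,\lambda),u)-\lambda^{-1}\Delta(\tau(z,\lambda),u)\big),\qquad \Psi_0w(z)=\sup_{u\in A(z)}\big(w(\tau_\infty(z),u)-\delta_z(u)\big).$$

**Lemma A.2.** *Let $0<\lambda_n\to0$ and $z_n\to z$. Suppose that either $z$ is regular or $z_n=z$ for all $n$. Then $\Psi_{\lambda_n}w(z_n)\to\Psi_0w(z)$ for each continuous $w$.*

*Proof.* Put $y_n=\tau(z_n,\lambda_n)$ and $\delta_n=\Delta(y_n,\cdot)/\lambda_n$. By Lemma 2.1, $y_n\to x$.

Every subsequence of $(\delta_n)$ has a further subsequence that $\Gamma$-converges to a lower semicontinuous $\delta:T\to[0,\infty]$ (Dal Maso, 1993, Theorem 8.5). This means that $\liminf\delta_n(u_n)\ge\delta(u)$ whenever $u_n\to u$, and that $\delta_n(u_n)\to\delta(u)$ for some sequence $u_n\to u$. Since $T$ is compact, along such a subsequence

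$$\max_T(w_n-\delta_n)\to\max_T(w_0-\delta)\tag{A.2}$$

whenever $w_n\to w_0$ in $C(T)$. It therefore suffices to prove that $\delta=\delta_z$, where $\delta_z$ is extended by $+\infty$ outside $A(z)$. By continuity of $\Delta$, we already know that $\delta=\infty$ outside $u(x)$.

Let $\phi_n(v)=(L(y_n+\lambda_nv)-L(y_n))/\lambda_n$. By (2.1) and (A.2),

$$\phi_n(v)\to\phi(v):=\max_{u\in T}\big(p(x,u)'v-\delta(u)\big).\tag{A.3}$$

These functions are $B$-Lipschitz and vanish at zero, so $E[\phi_n(N)]\to E[\phi(N)]$.

Let $M(z,\lambda)$ be the minimum value in (2.2), and let $m$ be the minimum value of (2.3). We bound

$$Q_n:=\lambda_n^{-1}\big(M(z_n,\lambda_n)-M(z_n,0)\big)$$

from both sides.

*Lower bound.* Let $\pi\in\Pi(z)$. Choose $\pi_n\in\Pi(z_n)$ tending to $\pi$, either by Lemma A.1 or by taking $\pi_n=\pi$. By (2.1),

$$\int Y(y_n,u)\,d\pi_n(u)\ge L(x_n)+q_n'(y_n-x_n)-\frac\kappa2\|y_n-x_n\|^2.$$

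Also

$$\frac{\|y_n-z_n\|^2}{2\epsilon}=\frac{\|x_n-z_n\|^2}{2\epsilon}-q_n'(y_n-x_n)+\frac{\|y_n-x_n\|^2}{2\epsilon}.$$

Since $\epsilon\kappa<1$, the sum of the two left sides is at least $M(z_n,0)$. On the other hand,

$$M(z_n,\lambda_n)=L(y_n)+\lambda_nE[\phi_n(N)]+\frac{\|y_n-z_n\|^2}{2\epsilon}.$$

Hence $Q_n\ge E[\phi_n(N)]+\int\delta_n\,d\pi_n$. An almost sure representation of $\pi_n\to\pi$ and Fatou's lemma give

$$\liminf Q_n\ge E[\phi(N)]+\int\delta\,d\pi.$$

*Upper bound.* The function $L_\lambda(y)+\kappa(\|y\|^2+d\lambda^2)/2$ is the expectation of a convex function of $y+\lambda N$. It is therefore jointly convex in $(y,\lambda)$. Add the convex function $\|y-z\|^2/(2\epsilon)-\kappa\|y\|^2/2$ and minimize over $y$. This shows that $M(z,\lambda)+\kappa d\lambda^2/2$ is convex in $\lambda$, for every $z$. Since $M$ is continuous in $z$, for each fixed $\lambda>0$ we get

$$\limsup Q_n\le\frac{M(z,\lambda)-M(z,0)}{\lambda}+\frac{\kappa d\lambda}2.$$

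Bound $M(z,\lambda)$ by taking $y=x+\lambda\xi$ in (2.2), and let $\lambda\to0$. By (A.1) and dominated convergence,

$$\limsup Q_n\le m(C(x)),\qquad\text{where } m(C):=\inf_\xi E[s_{C-q}(\xi+N)].$$

Suppose that $q$ is in the relative boundary of a compact convex set $C$. Then it lies in a proper exposed face $C_1$, with outer normal $e$, and $s_{C-q}(v+te)\downarrow s_{C_1-q}(v)$ as $t\to\infty$. Hence $m(C)\le m(C_1)$. Starting from $C(x)$, at most $d$ such steps lead to $D$. So $m(C(x))\le m(D)=m$.

Together, the two bounds give

$$E[\phi(N)]+\int\delta\,d\pi\le m\qquad\text{for all }\pi\in\Pi(z).\tag{A.4}$$

*Identification of $\delta$.* Write $\xi=\xi(z)$. Almost surely, $\nabla s_D(\xi+N)$ exists and is an exposed point of $D$. So it equals $p(x,U)$ for a measurable selection $U$ with values in $A(z)$. The first order condition for (2.3) is $E[p(x,U)]=q$. Thus the law of $U$ belongs to $\Pi(z)$. Also $p(x,U)'(\xi+N)=s_D(\xi+N)$, so $E[p(x,U)'N]=m$. By (A.4),

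$$E[\phi(N)+\delta(U)-p(x,U)'N]\le0.$$

The integrand is nonnegative by (A.3), so it vanishes almost surely. Therefore $p(x,U)$ is almost surely a subgradient of $\phi$ at $N$. The Lipschitz functions $\phi$ and $s_D(\xi+\cdot)$ thus have the same gradient almost everywhere, and

$$\phi(v)=s_D(\xi+v)-s_D(\xi).$$

By (A.3), $\delta(u)\ge\sup_v(p(x,u)'v-\phi(v))$. This supremum equals $s_D(\xi)-p(x,u)'\xi$ if $p(x,u)\in D$, and it is infinite otherwise. Since $\delta=\infty$ outside $u(x)$, we obtain $\delta\ge\delta_z$ on $T$.

Finally, (A.4) now reads

$$\int\delta\,d\pi\le s_D(\xi)-q'\xi=\int\delta_z\,d\pi\qquad\text{for all }\pi\in\Pi(z).$$

Each $u\in A(z)$ is an atom of such a $\pi$. Hence $\delta=\delta_z$. □

*Proof of Theorem 2.1.* Let $w$ be continuous. By Lemma A.2, $\Psi_\lambda w\to\Psi_0w$ pointwise as $\lambda\to0$.

Let $z$ be regular and $z_j\to z$. Choose $0<\lambda_j\to0$ with $|\Psi_{\lambda_j}w(z_j)-\Psi_0w(z_j)|\le1/j$. Lemma A.2 then gives $\Psi_0w(z_j)\to\Psi_0w(z)$. So $\Psi_0w$ is continuous at regular points. By Lemma A.2 and a subsequence argument, $\Psi_\lambda w\to\Psi_0w$ uniformly on compact sets of regular points.

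Put $W_n=n^{1/2}(Y_n-Y)$ and $\lambda_n=n^{-1/2}$. Then $V_n=\Psi_{\lambda_n}W_n$ and $V=\Psi_0W$. For a compact set $K$, let $K'$ be its closed $\epsilon B$-neighborhood. Each $\Psi_\lambda$ is 1-Lipschitz from $l_\infty(K'\times T)$ to $l_\infty(K)$.

Suppose that $K$ is finite or consists of regular points. Then $\Psi_{\lambda_n}w_n\to\Psi_0w$ in $l_\infty(K)$ whenever $w_n\to w$ uniformly and $w$ is continuous. The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) gives (1) and (2).

For (3), let $K$ be the given ball. The bounded Lipschitz distance between $W_n$ and $W$ on $K'\times T$ tends to zero. So $\Psi_{\lambda_n}W$ has the same weak limit as $V_n$. The processes $\Psi_{\lambda_n}W$ have continuous sample paths, and hence so does the limit. By (1), $V(z_j)\to V(z)$ in probability whenever $z_j\to z$.

If $z$ is not regular, there are $u_0\in A(z)$, $\eta>0$ and $z_j\to z$ with $\rho(u_0,A(z_j))\ge\eta$. Then, with $x=\tau_\infty(z)$,

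$$\limsup_jV(z_j)\le\max_{\rho(u,u_0)\ge\eta}W(x,u),\qquad V(z)\ge W(x,u_0)-\delta_z(u_0).$$

By (2.5) with $k=\delta_z(u_0)+1$, we have $\limsup_jV(z_j)\le V(z)-1$ with positive probability. This is a contradiction. □

*Proof of Proposition 2.1.* Under (i), Lemma 2.1 gives $\tau_\infty(z')=x$ and $A(z')=u(x)$ for all $z'$ near $z$.

Under (ii), let $z_n\to z$. Write $q(z_n)$ as a convex combination $\sum_{j=0}^dc_{nj}p(\tau_\infty(z_n),u_{nj})$ with $u_{nj}\in A(z_n)$. Every subsequence has a further subsequence along which $c_{nj}\to c_j$ and $u_{nj}\to u_j\in u(x)$. Then $q(z)=\sum_jc_jp(x,u_j)$, and $u_j\in A(z)$ whenever $c_j>0$. Now $D(z)$ is a simplex whose vertices are indexed by $A(z)$, and $q(z)$ is in its relative interior. So every $u\in A(z)$ occurs among the $u_j$. Hence $\rho(u,A(z_n))\to0$. □

*Proof of Proposition 2.2.* Let $T=\{-1,0,1\}$, $Y(x,\pm1)=\pm x_1$ and $Y(x,0)=-\gamma(x_2)$. Here $\gamma\ge0$ is smooth with compact support, and its zeros in $(0,1]$ are the points $1/k$, $k\ge1$. Let $Y_n(x,u)=Y(x,u)+n^{-1/2}W_u$, with independent standard normal $W_u$.

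Consider the event $\{W_0\ge1+\max(W_{-1},W_1)\}$. On this event, $n^{1/2}(\max_uY_n-L)$ equals $W_0$ at each point $(0,1/k)$. It is at most $W_0-1$ wherever $n^{1/2}\gamma(x_2)\ge1$.

The preimages of the points $(0,1/k)$ under the homeomorphisms lie in a fixed ball. Given $r>0$, there is therefore a $k_0$, independent of $n$, such that two of the preimages with $k\le k_0$ are within distance $r$. The image of the segment joining them crosses a line $x_2=1/(k+1/2)$ with $k<k_0$. So, for large $n$, $V_n$ oscillates by at least one on that segment, on the above event. The continuous processes $V_n$ are thus not asymptotically equicontinuous on the ball, and they cannot converge weakly there. □

*Proof of Theorem 3.1.* With probability tending to one, $\inf_u\sigma(F_{nu})\ge\min_u\sigma_u/2$, and then

$$g(x,u,F_n)-g(x,u,F)=\frac{\mu(F_{nu})-\mu_u-g(x,u,F)(\sigma(F_{nu})-\sigma_u)}{\sigma(F_{nu})}.$$

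So Theorem 2.1 applies to $Y_n(x,u)=g(x,u,F_n)$, with

$$W(x,u)=\sigma_u^{-1}\big(Z_\mu(u)-g(x,u,F)Z_\sigma(u)\big).\tag{A.5}$$

Uniformly on compact sets, $V_n=O_P(1)$ and

$$G_n(\tau_n(z))=\frac{-V_n(z)}{(1+O(\tau_n(z),F))(1+O(\tau_n(z),F_n))}=\frac{-V_n(z)}{(1+O(\tau_\infty(z),F))^2}+o_P(1).\tag{A.6}$$

This proves convergence over finite sets and over compact sets of regular points.

It remains to control the tails. Under our conditions, Theorem 3.1(2) of Arcones et al. (2006) states that $\sup_x(1+\|x\|)|G_n(x)|=O_P(1)$. By Lemma 2.1, the same bound holds for $G_n\circ\tau_n$. Moreover, $1+O(x,F)\ge c(1+\|x\|)$ for some $c>0$. Since $\min\delta_z=0$, (3.1) gives $\sup_z(1+\|z\|)|G(z)|<\infty$ almost surely.

Thus both processes are uniformly $O_P(1/R)$ on $\{\|z\|>R\}$. Truncating to $\{\|z\|\le R\}$ and letting $R\to\infty$ completes the proof. □

*Proof of Proposition 3.1.* Let $t_0=\min_xO(x,F)$ and $K_t=\{x:O(x,F)\le t\}$. These sets are compact and convex. Take $t>t_0$ different from the values of $O$ at the exceptional points.

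Given $v\in S$, let $x$ minimize $v'x$ over $K_t$. Then $O(x,F)=t$, so $u(x)=\{u\}$ for some $u$. If $u\ne v$, then $e=u-v$ satisfies $u'e>0>v'e$. By (A.1), a small step from $x$ in direction $e$ decreases both $O$ and $v'x$, which is impossible. Hence $u=v$ and $v'x=\mu_v-t\sigma_v$. Applying this also to $-v$, we find

$$\{v'x:x\in K_t\}=[\mu_v-t\sigma_v,\ \mu_v+t\sigma_v].$$

Letting $t\downarrow t_0$ shows that $K_{t_0}$ has width $2t_0\sigma_v$ in each direction $v$.

From any $x$, the function $O$ increases strictly in direction $-u$, for $u\in u(x)$. So $K_{t_0}$ has empty interior and lies in a hyperplane. Therefore $t_0=0$.

For $\theta\in K_0$, the odd function $g(\theta,\cdot,F)$ is nonpositive, so it vanishes. This means that $\mu_u=u'\theta$ and $u(\theta)=S$. Now $g(\theta+e,u,F)=-u'e/\sigma_u$, so $u(x)$ is constant on open rays from $\theta$. As the exceptional set is finite, it is $\{\theta\}$. □

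*Proof of Corollary 3.1.* We use Proposition 2.1, and we may assume that $q(z)$ is a boundary point of $C(x)$. Then $D(z)$ lies in a supporting hyperplane of $C(x)$, with some outer normal $e\ne0$.

In case (i), take $\theta$ from Proposition 3.1. If $x\ne\theta$, then $A(z)$ is a singleton. If $x=\theta$, each $u\in A(z)$ maximizes $-u'e/\sigma_u$ over $S$. So $A(z)\subset u(\theta+e)$ is again a singleton.

Case (ii) is immediate. In case (iii), the distinct points $-u/\sigma_u$, $u\in A(z)$, lie on both a line and an ellipse, so there are at most two of them. □

*Proof of Theorem 4.1.* The bounded class $\{h_{x,u}:x\in\mathbb R^d,u\in S\}$ is Donsker (Arcones et al., 2006, Lemma 4.1), and it remains so when the zero function is added. The map $(x,u)\mapsto h_{x,u}$ is continuous into $L^2(F)$, because $h$ has countably many discontinuities and the $F_u$ have no atoms. So Theorem 2.1 applies, with $W(x,u)=-\mathbb Gh_{x,u}$ and $V_n=-H_n\circ\tau_n$.

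For the tails, let $\|x\|\ge R$. Taking $u=x/\|x\|$ gives $GHD(x,h,F)\le\eta_R:=\Pr\{\|X\|\ge R\}$. Put $b_n=\sup_{x,u}|\mathbb G_nh_{x,u}|=O_P(1)$. In

$$H_n(x)=\inf_{u\in S}\big(\mathbb G_nh_{x,u}+n^{1/2}\Delta(x,u)\big),$$

we may discard the directions with $\Delta(x,u)>2b_nn^{-1/2}$. Since $h^2\le h$,

$$\sup_{\|x\|\ge R}|H_n(x)|\le\sup\Big\{|\mathbb G_nh_{x,u}|:\int h_{x,u}^2\,dF\le\eta_R+2b_nn^{-1/2}\Big\}.$$

By asymptotic equicontinuity, this tends to zero in probability as $n\to\infty$ and then $R\to\infty$.

Similarly, $|H(z)|\le\max_{u\in u(x)}|\mathbb Gh_{x,u}|$, where $x=\tau_\infty(z)$. This tends to zero almost surely as $\|z\|\to\infty$, by the $L^2(F)$-continuity of the sample paths of $\mathbb G$ on the class. We conclude by truncation, as for Theorem 3.1. □

*Proof of Theorems 3.2 and 4.2.* In part (1), sufficiency follows from Theorems 3.1 and 4.1 and Lemma B.1. Necessity follows from Theorem 2.1(3) and Lemma B.2(2), together with (A.6) for projection depth.

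We prove part (2) for both depths at once. For a Schwartz density $f$, choose rotations $R_u$ with $R_ue_1=u$ that depend smoothly on $u$ locally. Then

$$F_u(t)=\int_{\{y_1\le0\}}f(R_u(y+te_1))\,dy.$$

Differentiating under the integral shows that $F_u(t)$ is $C^\infty$ in $(u,t)$. It also shows that positive Schwartz densities satisfy **(D)** and **(F)**.

Let $Y^a$ be the function $Y$ for the density $f^a$. It is continuous in $(x,u,a)$. It is $C^\infty$ jointly in $(x,u)$ and any finitely many coordinates of $a$, and

$$\frac{\partial Y^a(x,u)}{\partial a_j}=\int\psi_{x,u}(y)\varphi_j(y)\,dy,\tag{A.7}$$

where $\psi_{x,u}$ is defined in Appendix B and computed at $f^a$. For halfspace depth this is immediate. For projection depth it follows from the implicit function theorem applied to (B.1).

For $2\le k\le d+2$, let $\mathcal X_k$ be the manifold of points $\omega=(x,u_1,\dots,u_k)\in\mathbb R^d\times S^k$ with $u_i\ne\pm u_l$ for $i\ne l$. Define

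$$\Lambda(\omega,a)=\big(Y^a(x,u_i)-Y^a(x,u_k)\big)_{i<k}\in\mathbb R^{k-1}.$$

A bounded function orthogonal to all the $\varphi_j$ is constant almost everywhere. Hence, by (A.7) and Lemma B.2(1), the vectors $\partial\Lambda/\partial a_j$, $j\ge1$, span $\mathbb R^{k-1}$ at every $(\omega,a)$. Let $\Omega_l$ be the set of $(\omega,a)$ at which the first $l$ of them span. The sets $\Omega_l$ cover $\mathcal X_k\times(-1,1)^{\mathbb N}$.

We now use the standard transversality argument (see Guillemin and Pollack, 1974, Chapter 2). Fix $l$ and $(a_j)_{j>l}$. The zeros of $\Lambda$ in the corresponding section of $\Omega_l$ form a $C^\infty$ manifold. By Sard's theorem, almost every $(a_1,\dots,a_l)$ is a regular value of the projection of this manifold onto $(-1,1)^l$. For such values, $\partial\Lambda/\partial\omega$ is onto at each of these zeros.

The set of $a$ for which this fails is the projection of a Borel set, so it is measurable for the completed product measure. By Fubini's theorem it is null. Taking the union over $l$ and $k$, we conclude that, for almost every $a$, $\partial\Lambda/\partial\omega$ is onto at every zero of $\Lambda(\cdot,a)$, for every $k$.

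Fix such an $a$. Let $u_1,\dots,u_k\in u(x)$ be pairwise nonparallel, with $2\le k\le d+2$. Then $\Lambda=0$. Since each $u_i$ maximizes $Y^a(x,\cdot)$, the derivatives of $\Lambda$ with respect to the $u_i$ vanish. So the derivative with respect to $x$ is onto. This says that $p(x,u_1),\dots,p(x,u_k)$ are affinely independent. In particular, $k\le d+1$.

If $u(x)$ contained two opposite directions, the oddness of $Y^a(x,\cdot)$ would give $L(x)=0$ and $u(x)=S$. But $S$ contains $d+2$ pairwise nonparallel directions, so this is impossible. Hence $(p(x,u):u\in u(x))$ is affinely independent for every $x$, and every point is regular by Proposition 2.1.

Since $u(x)\ne S$ for all $x$, Proposition 3.1 shows that case (i) of Corollary 3.1 does not occur. □

## Appendix B: Influence functions for the median–MAD and halfspace depths

Assume **(F)**. The median and the MAD of $F_u$ are the unique solutions of

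$$F_u(\mu_u)=\tfrac12,\qquad F_u(\mu_u+\sigma_u)-F_u(\mu_u-\sigma_u)=\tfrac12.\tag{B.1}$$

Write $f_u^\pm=f_u(\mu_u\pm\sigma_u)$. Up to additive constants, their influence functions are

$$\psi_u^\mu(y)=-\frac{I(u'y\le\mu_u)}{f_u(\mu_u)},\qquad \psi_u^\sigma(y)=-\frac{I(-\sigma_u<u'y-\mu_u\le\sigma_u)+(f_u^+-f_u^-)\psi_u^\mu(y)}{f_u^++f_u^-}.$$

Expansions of the following kind are known (see Cui and Tian, 1994, and Appendix B of Arcones et al., 2006). We include the argument because we need the term in $f_u^+-f_u^-$, which vanishes under symmetry.

**Lemma B.1.** *Under* **(F)**, *the median and the MAD satisfy* **(C1)'** *and* **(C4)'**, *with $Z_\mu(u)=\mathbb G\psi_u^\mu$ and $Z_\sigma(u)=\mathbb G\psi_u^\sigma$.*

*Proof.* The function $F_u(t)$ is jointly continuous and strictly increasing in $t$. So (B.1) gives **(C1)'**.

Halfspaces form a Donsker class. Hence $\alpha_n(u,t)=n^{1/2}(F_{nu}(t)-F_u(t))$ converges weakly, and the limit has continuous sample paths because $F$ has a density.

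Almost surely, no hyperplane contains more than $d$ observations. So the sample median $\hat\mu_u$ and the sample MAD $\hat\sigma_u$ satisfy (B.1), with $F_{nu}$ in place of $F_u$, up to errors of at most $2d/n$. Now $\sup|\alpha_n|=O_P(1)$, and $f_u(t)$ is bounded away from zero on compact sets. The first equation therefore gives $\sup_u|\hat\mu_u-\mu_u|=O_P(n^{-1/2})$. The second then gives the same bound for $\hat\sigma_u-\sigma_u$.

By the asymptotic equicontinuity of $\alpha_n$ and the continuity of $f_u(t)$, we obtain, uniformly in $u$,

$$\alpha_n(u,\mu_u)+f_u(\mu_u)n^{1/2}(\hat\mu_u-\mu_u)=o_P(1)$$

and

$$\alpha_n(u,\mu_u+\sigma_u)-\alpha_n(u,\mu_u-\sigma_u)+(f_u^+-f_u^-)n^{1/2}(\hat\mu_u-\mu_u)+(f_u^++f_u^-)n^{1/2}(\hat\sigma_u-\sigma_u)=o_P(1).$$

Solving these equations proves the claim. □

For the median–MAD projection depth, put $\psi_{x,u}=\sigma_u^{-1}(\psi_u^\mu-g(x,u,F)\psi_u^\sigma)$. For the Tukey depth, put $\psi_{x,u}(y)=-I(u'(y-x)\ge0)$. In both cases $W(x,u)=\mathbb G\psi_{x,u}$; see (A.5).

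**Lemma B.2.** *Assume* **(F)** *and $d\ge2$. For either depth and every $x$:*

*(1) If $u_1,\dots,u_k$ are pairwise nonparallel, no nontrivial linear combination of $\psi_{x,u_1},\dots,\psi_{x,u_k}$ is constant almost everywhere.*

*(2) Condition (2.5) holds.*

*Proof.* Write $\psi_u=\psi_{x,u}$. The formulas show that these functions are uniformly bounded and $L^2(F)$-continuous in $u$, and that $\psi_u+\psi_{-u}$ is constant almost everywhere. Each $\psi_u$ is a step function of $u'y$ with at least one and at most three jumps. Indeed, for projection depth it jumps at $\mu_u+\sigma_u$ if $g(x,u,F)\ne0$, and at $\mu_u$ otherwise.

We claim that, for every finite signed measure $\pi$ on $S\setminus\{\pm u_0\}$,

$$\psi_{u_0}-\int\psi_u\,d\pi(u)\quad\text{is not constant almost everywhere.}\tag{B.2}$$

Take a hyperplane across which $\psi_{u_0}$ jumps. For $u\ne\pm u_0$, the discontinuities of $\psi_u$ meet it in a set of $(d-1)$-dimensional measure zero. By Fubini's theorem, the hyperplane contains a point at which $\psi_u$ is continuous for $|\pi|$-almost every $u$. By bounded convergence, the integral in (B.2) is continuous at that point. This proves (B.2), and (1) follows.

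For (2), work in $L^2(F)$ modulo constants. Consider the functions $\int\psi_u\,d\pi(u)$, where $\pi$ is a probability measure on $S_\eta=\{u\in S:\|u-u_0\|\ge\eta\}$; we may assume that $S_\eta$ is nonempty. They form a compact convex set. If this set contained $\psi_{u_0}$, then

$$(1+\pi(\{-u_0\}))\,\psi_{u_0}-\int_{u\ne\pm u_0}\psi_u\,d\pi(u)$$

would be constant almost everywhere, because $F$ has a positive density. This contradicts (B.2).

By separation, there is a $\chi\in L^2(F)$ such that $c(u):=\operatorname{Cov}(\chi(X),\psi_u(X))$ satisfies $c(u_0)-c(u)\ge1$ on $S_\eta$. Write

$$W(x,u)=c(u)\frac{\mathbb G\chi}{\operatorname{Var}\chi(X)}+\widetilde W(u).$$

The process $\widetilde W$ has bounded sample paths and is independent of $\mathbb G\chi$. Since $\mathbb G\chi$ exceeds any given level with positive probability, (2.5) follows. □
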